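# Faster Linear Space Direct Pattern Sampling using Random Prefixes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper lowers the worst-case cost of exact direct pattern sampling. The task is to draw an itemset from a dataset of $m$ records over $n$ items, with probability proportional to an additive or multiplicative prior times a fixed number $c$ of support or negative support factors. Enumerating tuples of records takes $m^c$ steps. The known linear space method, based on coupling from the past, takes $m^{c-1}$ steps in the worst case for powers of frequency and has no polynomial bound in general.

We give an exact linear space sampler with expected time $\tilde O(nm^\gamma)$, counting real arithmetic at unit cost. For the $c$-th power of frequency, $\gamma=1+\lfloor (c-1)^2/4\rfloor/c\le(c+3)/4$. Negative factors cost only logarithms, so discriminativity is sampled in time $\tilde O(nm)$. Without negative factors, our exponent is optimal among samplers that only weigh tuples of records, draw patterns from tuples, and test support. For unrestricted samplers we prove conditional lower bounds.

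**Keywords:** Local patterns, Exact sampling, Bernoulli factories, Frequent sets

## 1. INTRODUCTION

This paper studies how fast a local pattern can be drawn from a prescribed distribution when memory is linear in the input. As an example, suppose the data is split into a positively labeled portion $\mathcal D_\oplus$ and a negatively labeled portion $\mathcal D_\ominus$. Patterns that separate the two can be found by sampling according to

$$\mathcal F(F)\propto \mathsf{frq}^3(\mathcal D_\oplus,F)\,\bigl(1-\mathsf{frq}(\mathcal D_\ominus,F)\bigr).\tag{1}$$

This distribution ranked first in the supervised experiments of Boley, Moens, and Gärtner [4]. The worst-case guarantee for it in that framework is of order $m^4$ for $m$ records. We reduce this to $m^{3/2}$, up to logarithms, as one case of a result on all products of this kind.

### 1.1 Two-step Sampling and its Cost

The two-step framework [3, 4] handles $c$ factors by first drawing a $c$-tuple of records and then a pattern compatible with it. The first step can be done by enumerating all $m^c$ tuples. In [4] it is done in linear space by coupling from the past (CFTP). That paper proves a bound of $O(m^c)$ expected steps when every factor is the support in the whole dataset. It also notes that in general the coalescence probability can be exponentially small.

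For a fair comparison we first sharpen that bound. Let $w_D$ be the total prior weight of the patterns in record $D$. In the special case just described, the one-step coalescence probability of [4] is at least $\sum_D w_D/(\sum_D w_D^{1/c})^c$, which is at least $m^{1-c}$ by Hölder's inequality. Both inequalities are tight for disjoint records of equal weight. So the worst case of CFTP is $\Theta(m^{c-1})$ steps.

We know of no better polynomial worst-case bound for these distributions. Later multi-step samplers add constraints and other pattern languages [2, 8]. Hashing-based pattern sampling [9] is approximate and relies on a constraint solver. A distribution $d$ can be raised to the power $c$ exactly from $O(1/\|d\|_c)$ samples [10], but for pattern distributions this number can be exponential in the number of items.

### 1.2 Outline and Contributions

Our main result (Theorem 6) is an exact linear space sampler with expected time $O(nm^\gamma\log^{2c+1}m)$ per pattern, for fixed $c$ and unit-cost real arithmetic. The exponent $\gamma$, given in Eq. (3), depends only on the positive factors. Table 1 lists its values for the 17 distributions of [4].

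| distributions | earlier algorithms | this paper |
|---|---|---|
| frequency, area, rare; $c\le2$ | $m$ | $m$ |
| frequency, area, rare; $c=3$ | $m^2$ | $m^{4/3}$ |
| frequency, area, rare; $c=4$ | $m^3$ | $m^{3/2}$ |
| $\mathsf{dscr}$ | $m^2$ | $m$ |
| $\mathsf{dscr}\cdot\mathsf{frq}$, $\mathsf{dscr}\cdot\mathsf{frq}_+$ | $m^3$ | $m$ |
| $\mathsf{dscr}\cdot\mathsf{frq}_+^2$, i.e., Eq. (1) | $m^4$ | $m^{4/3}$ |
| $\mathsf{dscr}\cdot\mathsf{frq}^2$ | $m^4$ | $m^{3/2}$ |

**Table 1:** Worst-case dependence on $m$ for one pattern, including preprocessing and omitting logarithms. The earlier bounds are the sharpened CFTP bound (first three rows) and enumeration (other rows). All new bounds are at most $m^{3/2}$, and that for Eq. (1) is even $m^{4/3}$.

The idea is that a pattern of support $s=m^\sigma$ already shows up among about $m/s$ random records. Enumerating $j$ factors over such samples costs about $(m/s)^j$. Treating the other factors by rejection needs about $s^{c-j}$ candidates. For $j\approx\sigma c$ both numbers are near $m^{\sigma(1-\sigma)c}\le m^{c/4}$ (Section 3). The samples miss a pattern occasionally, and we remove the resulting bias exactly (Section 4).

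Section 5 gives lower bounds. Without negative factors, $\Omega(m^\gamma)$ queries are necessary for samplers restricted to tuple weights, draws from tuples, and support tests (Theorem 7). For unrestricted samplers, SETH implies that $\gamma$ is optimal when at least half of the positive factors have distinct minimal data portions. Gap-ETH implies that the exponent for powers of frequency with multiplicative priors must grow with $c$.

Several ingredients are borrowed. Grouping by frequency and subsampling each group is standard for frequency moments [13], and whole sets are subsampled for fractional moments in [1]. Dividing by the number of ways to propose an element goes back to Karp, Luby, and Madras [14]. A similar $\sigma(1-\sigma)$ trade-off appears in approximating the minimum $k$-union [6]. Exactness rests on Bernoulli factories [12, 17]; see [11] for another route from approximate to exact sampling.

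## 2. PRELIMINARIES

This section fixes notation and collects two probabilistic tools. The number $c$ of factors is a constant throughout. As is implicit in [4], arithmetic on reals (including exp and log) and uniform random numbers have unit cost, and a real occupies one memory cell.

### 2.1 Local Pattern Discovery

A **dataset** $\mathcal D$ is a list of $m\ge2$ **records**, each a subset of a set $E$ of $n$ items. The **pattern space** is $\mathcal L=\{F\subseteq E:|F|\ge2\}$. Positive item weights $b(e)$ define a **prior**, either $b_\star(F)=\prod_{e\in F}b(e)$ or $b_\star(F)=\sum_{e\in F}b(e)$. The prior weight of a family of patterns is the sum over its members.

A **portion** is a non-empty sublist of $\mathcal D$, and portions are compared as sets of positions. We are given portions $\mathcal D_1,\dots,\mathcal D_c$ of sizes $m_1,\dots,m_c$. Their indices are split into **positive** ones $P$ and **negative** ones $N$.

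A record $D\in\mathcal D_i$ is an **$i$-witness** of $F$ if $i\in P$ and $F\subseteq D$, or if $i\in N$ and $F\not\subseteq D$. The number $q_i(F)$ of $i$-witnesses is thus the support or the negative support of $F$ in $\mathcal D_i$.

### 2.2 Poisson Counts and Bernoulli Factories

Suppose we make a Poisson number, with mean $x$, of independent draws from a distribution $d$. Then the multiplicities of the outcomes $F$ are independent Poisson variables with means $x\,d(F)$. Independent thinning multiplies these means by the retention probabilities, and merging independent collections adds them.

A Poisson variable $X$ with mean $x$ can be generated in expected time $O(1+x)$. It satisfies $\mathbb E[Xg(X)]=x\,\mathbb E[g(X+1)]$ for non-negative $g$.

An **$r$-coin** is a random bit with mean $r$. We use the following case of Huber's linear Bernoulli factory [12, Theorem 1 with $C=2$, $\epsilon=1/2$].

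> Given independent $r$-coins with unknown $r\le1/4$, one can produce a $2r$-coin using at most 38 of them in expectation.

The procedure stores $O(1)$ numbers and does $O(1)$ expected work per coin.

## 3. SAMPLING FROM RANDOM PREFIXES

We now define the target distributions and their exponent. We then show how to generate a random pool of patterns in which each pattern has almost the right expected multiplicity.

### 3.1 Distributions

We consider the full class of [4]:

$$\mathcal F(F)=f(F)/Z,\qquad f(F)=b_\star(F)\prod_{i=1}^c q_i(F),\qquad Z=\sum_{F\in\mathcal L}f(F)>0.\tag{2}$$

Let $p=|P|$. We assume $p\ge1$. Otherwise one adds a positive factor whose portion is the single extra record $E$, which leaves $\mathcal F$ unchanged.

The **anchor number** $h$ is $0$ if all positive portions coincide. Otherwise it is the number of distinct inclusion-minimal positive portions, and we fix one index for each of them, called an **anchor**. Set

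$$\gamma=\gamma(p,h)=\begin{cases}1+\dfrac{\lfloor (p-1)^2/4\rfloor}{p-h}&\text{if }h\le p/2,\\[2mm] h&\text{if }h>p/2.\end{cases}\tag{3}$$

The two expressions agree at $h=p/2$. If $h\le1$, as for all distributions in Table 1, then $\gamma\le(p+3)/4$.

We always number the positive indices $1,\dots,p$ with the anchors first. Every positive portion contains one of the first $\bar h=\max(h,1)$ portions. Hence

$$q_1(F),\dots,q_{\bar h}(F)\ge1\ \Longrightarrow\ q_i(F)\ge1\text{ for all }i\in P.\tag{4}$$

### 3.2 Algorithm

A **level** is a vector $\vec s=(s_1,\dots,s_c)$ of powers of two with $1\le s_i\le m_i$. There are $O(\log^c m)$ levels. Each pattern with $f(F)>0$ belongs to exactly one level, defined by $s_i\le q_i(F)<2s_i$ for all $i$.

Let $\omega$ consist of $c$ independent uniformly random orderings, one of each $\mathcal D_i$. The orderings are independent even if portions coincide. Put $L=\lceil\ln(8cm^c)\rceil$. For a given level, the **prefix** $R_i$ consists of the first $\min(m_i,\lceil Lm_i/s_i\rceil)$ records of the $i$-th ordering. Let $Y_i(F)$ be the number of $i$-witnesses of $F$ in $R_i$. For every level and every pattern,

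$$|R_i|\le 2Lm_i/s_i\qquad\text{and}\qquad\mathbb E\,Y_i(F)\le 2Lq_i(F)/s_i.\tag{5}$$

A pattern with $f(F)>0$ is **visible** if, at its own level, $Y_i(F)\ge1$ for all $i$. Let $G_\omega$ be the set of visible patterns. At the level of $F$, the prefix $R_i$ either is the whole portion or misses all witnesses with probability at most $(1-s_i/m_i)^{Lm_i/s_i}\le e^{-L}$. Therefore

$$\mathbb P[F\notin G_\omega]\le ce^{-L}\le 1/(8m^c)\qquad\text{whenever }f(F)>0.\tag{6}$$

Negative factors need no enumeration. For $i\in N$, we have $Y_i(F)\ge1$ exactly when $F\not\subseteq V_i$, where $V_i=\bigcap_{D\in R_i}D$. The whole prefix thus acts as a single record. For $C\subseteq E$ and $\vec V=(V_i)_{i\in N}$ we write

$$\mathcal I(C,\vec V)=\{F\in\mathcal L: F\subseteq C,\ F\not\subseteq V_i\text{ for all }i\in N\}.$$

Algorithm 1 enumerates as many positive factors as the budget $m^\gamma$ allows. It tests the remaining ones in order of decreasing $s_i$. Only a candidate that passes all tests is compared with the entire dataset.

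---
**Algorithm 1** Pool

**Require:** orderings $\omega$, rate $\lambda>0$
**Returns:** number $K$ of kept candidates and, if $K>0$, a uniformly chosen one

1. **for** each level $\vec s$ **do**
2. &emsp;number the positive non-anchors so that $s_{h+1}\ge\dots\ge s_p$
3. &emsp;$j\leftarrow$ the largest index $\le p$ with $\prod_{i\le j}(m/s_i)\le m^\gamma$
4. &emsp;$V_i\leftarrow\bigcap_{D\in R_i}D$ for $i\in N$
5. &emsp;**for** each $(D_1,\dots,D_j)\in R_1\times\dots\times R_j$ **do**
6. &emsp;&emsp;$\mathcal I\leftarrow\mathcal I(D_1\cap\dots\cap D_j,\vec V)$
7. &emsp;&emsp;**repeat** a Poisson number of times, with mean $\lambda\, b_\star(\mathcal I)\prod_{i=1}^c 2s_i$:
8. &emsp;&emsp;&emsp;**draw** a candidate $F\in\mathcal I$ with probability proportional to $b_\star(F)$
9. &emsp;&emsp;&emsp;**for** $i=j+1,\dots,p$: scan $R_i$ and discard $F$ at once if $Y_i(F)=0$
10. &emsp;&emsp;&emsp;compute all $q_i(F)$ and $Y_i(F)$; discard $F$ unless its level is $\vec s$
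11. &emsp;&emsp;&emsp;**keep** $F$ with probability $\prod_{i=1}^c\frac{q_i(F)}{2s_i}\big/\prod_{i\le j}Y_i(F)$

---

**Proposition 1.** *For fixed $\omega$, the numbers of times that Algorithm 1 keeps the individual patterns are independent Poisson variables. The mean for $F$ is $\lambda f(F)$ if $F\in G_\omega$, and $0$ otherwise.*

*Proof.* By Section 2.2 it suffices to compute the means. A pattern can be kept only at its own level, and by lines 5, 6, and 9 only if it is visible.

At that level, a visible $F$ lies in $\mathcal I$ for exactly $\prod_{i\le j}Y_i(F)$ tuples. Each of them proposes $F$ with mean $\lambda b_\star(F)\prod_i2s_i$, and these candidates all pass lines 9 and 10. The expression in line 11 is at most one. Multiplying the three quantities gives $\lambda f(F)$. ∎

### 3.3 Implementation

Lines 7 and 8 need the weight of $\mathcal I(C,\vec V)$ and a draw from it. These are the two basic operations of [4]. Both can be done in $O(n)$ time and space as follows.

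Build $F$ by deciding on the items of $C$ one at a time. Remember only $\min(|F|,2)$ and the set of $i\in N$ for which an item outside $V_i$ has been chosen. This gives a layered graph with $O(n)$ edges. Its paths ending in the state $(2,N)$ correspond to the members of $\mathcal I(C,\vec V)$.

For a multiplicative prior, an edge that chooses $e$ has weight $b(e)$ and all other edges have weight one. For an additive prior, one more state bit enforces that exactly one chosen item is distinguished. An edge that distinguishes $e$ has weight $b(e)$ and all others have weight one. In both cases the paths representing $F$ have total product weight $b_\star(F)$. A backward pass computes the total weight, and a forward pass draws a path.

The other point to settle is the choice of $j$. Line 3 keeps the enumeration within budget. The next statement will keep the tests within budget too.

**Proposition 2.** *At every level, $j\ge\bar h$ and $m\prod_{i=j+2}^p s_i\le m^\gamma$.*

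*Proof.* Put $g=\gamma-1\ge0$. We claim that

$$g\ge h-1\qquad\text{and}\qquad t(p-1-t)\le g(p-h)\ \text{ for all integers }t\ge h.\tag{7}$$

If $h\le p/2$, then $g(p-h)$ is the maximum of $t(p-1-t)$ over all integers, and $t=h-1$ gives $g\ge h-1$. If $h>p/2$, then $g=h-1$. The second inequality is then an equality at $t=h-1\ge(p-1)/2$, and its left side decreases from there on. This proves (7).

Since $\gamma\ge\bar h$ and each $m/s_i\le m$, we get $j\ge\bar h$. If $j\ge p-1$, the product in the statement is empty and we are done. Otherwise write $s_{j+1}=m^\sigma$. The maximality of $j$ and the order from line 2 give

$$m^{g+1}<\prod_{i\le j+1}(m/s_i)\le m^{\,j+1-(j+1-h)\sigma}.$$

Hence $\sigma<(j-g)/(j+1-h)$. Using (7) with $t=j$,

$$\log_m\prod_{i=j+2}^p s_i\le(p-1-j)\sigma\le\frac{j(p-1-j)-g(p-1-j)}{j+1-h}\le g.\qquad∎$$

## 4. EXACT LINEAR SPACE SAMPLING

Two obstacles remain. A good rate $\lambda\approx1/Z$ is unknown, and the output of Algorithm 1 is biased because patterns can be invisible. We remove both and then bound the running time.

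### 4.1 Sampling Algorithm

We start with a crude but certain estimate of $Z$:

$$Z_0=\sum_{F\in\mathcal L}b_\star(F)\prod_{i\le\bar h}q_i(F)\prod_{i\in N}\min(q_i(F),1).$$

By (4), a term is positive exactly when $f(F)>0$. Comparing term by term gives

$$Z_0\le Z\le m^cZ_0.\tag{8}$$

Moreover, $Z_0$ is the sum of $b_\star(\mathcal I(D_1\cap\dots\cap D_{\bar h},\vec V))$ over $\mathcal D_1\times\dots\times\mathcal D_{\bar h}$, where now $V_i=\bigcap_{D\in\mathcal D_i}D$. So it can be computed in time $O(nm^{\bar h})\subseteq O(nm^\gamma)$.

Fix $\lambda\le1/Z_0$. A **round** draws a fresh $\omega$ and runs Algorithm 1. For $f(F)>0$ define, with expectations over one round,

$$\theta=\mathbb E\Bigl[\frac1{K+1}\Bigr],\qquad r(F)=\frac1\theta\,\mathbb E\Bigl[\frac{\mathbf 1[F\notin G_\omega]}{K+1}\Bigr].$$

**Proposition 3.** *A round returns $F$ with probability $\lambda\theta f(F)(1-r(F))$. Moreover, $\theta\ge1/(1+\lambda Z)$ and $r(F)\le1/4$.*

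*Proof.* Let $K_F$ be the number of times $F$ is kept. Given $\omega$, Proposition 1 and the Poisson identity of Section 2.2 show that $F$ is returned with probability

$$\mathbb E\Bigl[\frac{K_F}{\max(K,1)}\Bigm|\omega\Bigr]=\lambda f(F)\,\mathbf 1[F\in G_\omega]\;\mathbb E\Bigl[\frac1{K+1}\Bigm|\omega\Bigr].$$

Averaging over $\omega$ proves the first claim. The second follows from $\mathbb EK\le\lambda Z$ and Jensen's inequality. By (8) we have $\lambda Z\le m^c$, so (6) gives $r(F)\le(1+m^c)/(8m^c)\le1/4$. ∎

The bias disappears if we accept $F$ with probability $1/(2(1-r(F)))$. We can do this without computing $r(F)$, in three stages.

1. *An $r(F)$-coin.* Run fresh rounds, stopping after each with probability $1/(K+1)$. Output 1 if $F$ is invisible in the last round. The expected number of rounds is $1/\theta$, and the output has mean $r(F)$.
2. *A $2r(F)$-coin.* Apply the factory of Section 2.2, which is possible because $r(F)\le1/4$.
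3. *The **correction coin**.* Following the power series method of [17], draw $t\ge0$ with probability $2^{-t-1}$. Output 1 if $t$ independent $2r(F)$-coins all show 1. The mean is $\sum_{t\ge0}2^{-t-1}(2r(F))^t=1/(2(1-r(F)))$.

Every rate up to $1/Z_0$ now gives exact samples. We can therefore search for a good rate by simply increasing it.

---
**Algorithm 2** Exact Prefix Sampling

**Require:** distribution $\mathcal F$ as in Eq. (2)
**Returns:** random pattern with distribution $\mathcal F$

1. compute $Z_0$ and set $\lambda\leftarrow1/(m^cZ_0)$
2. **loop**
3. &emsp;run a round with rate $\lambda$
4. &emsp;**if** it returns a pattern $F$ and the correction coin for $(F,\lambda)$ shows 1 **then return** $F$
5. &emsp;$\lambda\leftarrow\min(9\lambda/8,\,1/Z_0)$

---

**Proposition 4.** *Algorithm 2 stops almost surely, and its output has distribution $\mathcal F$. An iteration with $\lambda Z\ge1$ succeeds with probability at least $1/4$.*

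*Proof.* The rates form a deterministic sequence and the iterations are independent. By Proposition 3, an iteration outputs $F$ with probability $\lambda\theta f(F)/2$. This is proportional to $f(F)$, so the output has distribution $\mathcal F$ whichever iteration produces it.

The success probability is $\lambda Z\theta/2\ge\lambda Z/(2+2\lambda Z)$, which is at least $1/4$ if $\lambda Z\ge1$. By (8) this holds from some iteration on. ∎

*Remark 1.* The working memory is $O(m+n)$ cells in every execution. We store $c$ orderings, the sets $V_i$, and one layered graph. Tuples and candidates are processed one at a time. The pool is never stored: the $K$-th kept candidate replaces the current choice with probability $1/K$. The correction coin runs its rounds one after another and does not recurse.

### 4.2 Time Complexity

The key fact is that each test in line 9 lowers our bound on the number of surviving candidates by a factor $s_i$, up to logarithms. Write $\tau=nm^\gamma\log^{2c}m$.

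**Proposition 5.** *A round takes expected time $O((1+\lambda Z)\tau)$.*

*Proof.* Fix a level. Line 4 takes time $O(nm)$. By (5) and line 3 there are at most $(2L)^cm^\gamma$ tuples. Each costs $O(n)$ apart from its candidates.

For $j\le t\le p$, let $X_t$ count the candidates that pass the tests $j+1,\dots,t$. In particular, $X_j$ counts all candidates. Put $I_t=\{1,\dots,t\}\cup N$. Bounding each indicator $\mathbf 1[Y_i(F)\ge1]$ by $Y_i(F)$ gives

$$\mathbb E[X_t\mid\omega]\le\lambda\prod_{i=1}^c(2s_i)\sum_Fb_\star(F)\prod_{i\in I_t}Y_i(F).$$

The orderings are independent, so (5) yields

$$\mathbb EX_t\le2^c(2L)^{|I_t|}\lambda\prod_{i=t+1}^ps_i\ \sum_Fb_\star(F)\prod_{i\in I_t}q_i(F)\ \le\ 2^c(2L)^{|I_t|}\lambda Z\prod_{i=t+1}^ps_i.$$

The last step uses $t\ge\bar h$ and (4): in every non-zero term, the omitted factors $q_i(F)$ are at least one.

For $t<p$, each of these candidates undergoes test $t+1$ at cost $O(nLm/s_{t+1})$. Since $|I_t|\le c-1$, the expected total is

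$$O\Bigl(nL^c\lambda Z\,m\prod_{i=t+2}^ps_i\Bigr)\subseteq O(nL^c\lambda Z\,m^\gamma)$$

by Proposition 2. The $X_p$ survivors cost $O(nm)$ each, which is within the same bound. The $O(n)$ time for drawing a candidate is absorbed by its first test or full scan. Summing over the $O(\log^cm)$ levels completes the proof. ∎

**Theorem 6.** *For fixed $c$, Algorithm 2 draws exactly from any distribution of the form (2). It uses $O(m+n)$ memory cells beyond the input. With unit-cost real arithmetic, its expected time including all preprocessing is*

$$O\bigl(n\,m^{\gamma(p,h)}\log^{2c+1}m\bigr).$$

*Proof.* By Proposition 4 and Remark 1, only the time bound remains. Put $x=\lambda Z$. A correction coin uses $O(1)$ expected $r(F)$-coins. Each of these uses $1/\theta\le1+x$ expected rounds and one visibility check of cost $O(nm)$. Whether a round is executed is independent of its own randomness. By Wald's identity and Proposition 5, an iteration therefore takes expected time $O((1+x)^2\tau)$.

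By (8), initially $m^{-c}\le x\le1$, and the cap on $x$ is at least one. So there are $O(\log m)$ iterations with $x<1$, of total expected cost $O(\tau\log m)$.

Number the later iterations $i=0,1,\dots$. Iteration $i$ has $x\le(9/8)^{i+1}$ and is reached with probability at most $(3/4)^i$. Since $(3/4)(9/8)^2<1$, these iterations cost $O(\tau)$ in total. ∎

## 5. LOWER BOUNDS

We first show that Eq. (3) is the exact exponent for samplers that treat the pattern language as a black box. We then consider unrestricted algorithms on itemset data. All bounds in this section hold even for **approximate samplers**, whose output is within total variation distance $1/4$ of $\mathcal F$.

### 5.1 Generic Samplers

Let $N=\emptyset$. An **abstract instance** on the records $[m]=\{1,\dots,m\}$ consists of known portions and an unknown function $\mu\ge0$ on the subsets of $[m]$. Each set $A$ stands for a pattern with support set $A$ and prior $\mu(A)$. Thus $f(A)=\mu(A)\prod_i|A\cap\mathcal D_i|$.

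A **generic sampler** may use three queries, where $T\subseteq[m]$ is non-empty and of any size:

- $\mathsf{weight}(T)$ returns $w(T)=\sum_{A\supseteq T}\mu(A)$.
- $\mathsf{draw}(T)$ returns a fresh opaque handle to a set $A\supseteq T$, chosen with probability $\mu(A)/w(T)$. It fails if $w(T)=0$.
- $\mathsf{test}$ reports whether a given record belongs to the set behind a given handle.

The sampler outputs a handle. This extends the query model for union volumes [5, 14] to intersections. For $N=\emptyset$, enumeration, the CFTP method of [4], and Algorithm 2 are all generic.

The proof below hides one pattern of large weight while leaving the weights of small tuples unchanged, in the spirit of moment matching [18].

**Theorem 7.** *Fix $p$ and a possible anchor number $h$. Every generic approximate sampler for abstract instances with these parameters makes $\Omega(m^{\gamma(p,h)})$ expected queries on some instance with $m$ records.*

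*Proof.* Let $m$ be large and $u=\lfloor m/(h+1)\rfloor$. Fix disjoint blocks $B_0,\dots,B_h$ of $u$ records each. The portions are $B_1,\dots,B_h$ and $p-h$ copies of $[m]$. Call a set *complete* if it meets each of $B_1,\dots,B_h$. Incomplete sets have $f=0$.

*Parameters.* If $h\le p/2$, put $k=\lfloor(p-1)/2\rfloor$ and $s=\lceil(Cu^k)^{1/(p-h)}\rceil$ for a large constant $C$. Otherwise put $k=h-1$ and $s=1$. In both cases $s=o(u)$ and $h\le k+1\le h+s$. Also

$$\pi:=u^{-h}(s/u)^{k+1-h}=\Theta(m^{-\gamma}),$$

where the first case uses $k+1-\frac{k(k+1-h)}{p-h}=1+\frac{k(p-1-k)}{p-h}=\gamma$.

Let $S$ consist of a uniform $s$-subset of $B_0$ and one uniform record from each other block. For every complete set $A$,

$$\mathbb P[A\subseteq S]\le u^{-h}(s/u)^{|A|-h}=\pi\,(u/s)^{k+1-|A|}.\tag{9}$$

*Instances.* Define a reference instance by

$$\mu_0(A)=\begin{cases}4^m/\pi&A\text{ incomplete},\\ u^{k-|A|}&A\text{ complete and }|A|\le k,\\ 0&\text{otherwise.}\end{cases}$$

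Call $T$ *revealing* if it is complete, $T\subseteq S$, and $|T|>k$. Let $\Delta(A)$ be the sum of $(-1)^{|T\setminus A|}$ over all revealing $T\supseteq A$, and set $\mu_S=\mu_0+\Delta$. By Möbius inversion,

$$\sum_{A\supseteq T}\Delta(A)=\mathbf 1[T\text{ is revealing}].\tag{10}$$

Clearly $\Delta(S)=1$, $|\Delta|\le2^m$, and $\Delta(A)=0$ unless $A\subseteq S$. Consider a complete $A\subsetneq S$ and put $d=|S\setminus A|\le s$. If $|A|>k$, then $\Delta(A)=0$. If $|A|\le k$, then

$$|\Delta(A)|=\Bigl|\sum_{i=0}^{k-|A|}(-1)^i\binom di\Bigr|=\binom{d-1}{k-|A|}\le(s/u)^{k-|A|}\mu_0(A).\tag{11}$$

Hence $\mu_S(S)=1$, and $0\le\mu_S(A)\le2\mu_0(A)$ for $A\ne S$.

Under $\mu_S$ we have $f(S)\ge s^{p-h}$. All other sets together contribute at most $\sum_{i\le k}2m^iu^{k-i}k^p=O(u^k)$, and they contribute nothing if $h>p/2$. For large enough $C$, it follows that $\mathcal F(S)\ge9/10$.

*Coupling.* Run the sampler on $\mu_0$ for at most $Q$ queries. This *reference run*, including the sets behind its handles, is independent of $S$. Whenever it draws a set $A$, *mark* the handle with probability $\max(0,-\Delta(A))/\mu_0(A)$, using a fresh coin.

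We couple a run on $\mu_S$ to it, with the same internal randomness. For a non-revealing $T$, the weights agree by (10). An unmarked draw returns the same set $A$ in both runs. For a marked draw, the second run instead gets a set $A'\supseteq T$ with probability proportional to $\max(0,\Delta(A'))$. By (10) this produces the correct distribution. In the marked case both $A$ and $A'$ lie between $T$ and $S$.

So the two runs receive the same answers until one of the following events occurs in the reference run.

(a) *A query uses a revealing $T$.* By (9) this has probability at most $\pi$ per query.

(b) *A draw with incomplete $T$ is marked.* This has probability at most $\sum_A|\Delta(A)|/\mu_0(T)\le\pi$ per query.

(c) *A marked handle with complete $T$ and set $A$ is tested against a record $i\in S\setminus A$.* Condition on the reference run. The event needs $A\cup\{i\}\subseteq S$ and a mark. By (9) and (11), its probability is at most $\pi(u/s)^{k-|A|}(s/u)^{k-|A|}=\pi$ per test.

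(d) *A marked handle with complete $T$ and set $A$ is tested against a record of $A\setminus T$.* Say that a handle with complete $T$, marked or not, is *hit* if it receives such a test. Given the reference run, it is marked with probability at most $\pi u/s\le\pi m$, by (9) and (11).

To count hits, consider a handle that is not yet hit and has had fewer than $m/4$ tests. Given the answers so far, $A\setminus T$ has at most $k$ elements. Its distribution is symmetric over the untested records outside $T$, of which there are at least $m/2$ because $|T|\le k$. So the next test hits with probability at most $2k/m$. At most $4Q/m$ handles receive $m/4$ or more tests. The expected number of handles hit is thus at most $(2k+4)Q/m$, and (d) has total probability at most $(2k+4)Q\pi$.

*Conclusion.* Suppose the sampler makes at most $Q/4$ expected queries on every $\mu_S$. Then it outputs $S$ within $Q$ queries with probability at least $9/10-1/4-1/4=2/5$.

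If this happens and none of (a)–(d) occurs, the reference run outputs a handle that was drawn with a non-empty $T\subseteq S$. By independence, that has probability at most $s/u$. Hence

$$2/5\le(2k+7)Q\pi+s/u,$$

and $Q=\Omega(1/\pi)=\Omega(m^\gamma)$. ∎

### 5.2 Unrestricted Samplers

An unrestricted algorithm may inspect the items, so here we need complexity assumptions. Both are taken for randomized algorithms in the machine model of the sampler.

The strong exponential time hypothesis (SETH) implies the following for all $h\ge2$ and $\varepsilon>0$ [19, 20]. Given $h$ lists of $u$ vectors in $\{0,1\}^d$, no algorithm decides in time $u^{h-\varepsilon}\mathrm{poly}(d)$ whether there is an *orthogonal tuple*. This is a choice of one vector per list such that no coordinate is 1 in all of them.

**Proposition 8.** *Assume SETH, and fix $p\ge h\ge2$ and $\varepsilon>0$. No approximate sampler for the distributions (2) with parameters $p,h$ runs in expected time $m^{h-\varepsilon}\mathrm{poly}(n)$, even for the uniform prior and $N=\emptyset$. In particular, $\gamma$ is optimal when $h\ge p/2$.*

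*Proof.* Put $m=hu$ and $\rho=\lceil\log_2(20dm^p)\rceil$. For each coordinate $t$ and each $y\in\{0,1\}^h$ other than the all-ones vector, create $\rho$ items of type $(t,y)$. A vector $v$ of list $i$ becomes the record of all items whose type satisfies $y_i=v_t$. The portions are the $h$ lists and $p-h$ copies of the dataset.

Take one record from each list. These records share no item at a coordinate where all their vectors are 1, and exactly $\rho$ items at every other coordinate. So a pattern with $f(F)>0$ that touches all coordinates certifies an orthogonal tuple.

If an orthogonal tuple exists, then $Z\ge2^{\rho d}-\rho d-1\ge2^{\rho d-1}$. The patterns that miss a coordinate have total weight at most $m^pd\,2^{\rho(d-1)}\le Z/10$. The sampler therefore finds a certificate with probability at least $0.65$. Stopping it at ten times its expected time bound and repeating contradicts SETH. ∎

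For $h=0$ we use Gap-ETH [7, 16]. It provides $\varepsilon\in(0,1/2]$ and $\eta>0$ with the following property. No algorithm with time $O(2^{\eta t})$ distinguishes satisfiable 3-CNF formulas with $t$ clauses from those in which at most $(1-\varepsilon)t$ clauses can be satisfied together. The reduction is a form of birthday repetition, as used for dense subgraphs in [15].

**Proposition 9.** *Assume Gap-ETH. There is a $\kappa>0$ such that, for every sufficiently large fixed $c$, no approximate sampler for $f(F)=b_\star(F)\,\mathsf{supp}(\mathcal D,F)^c$ with multiplicative priors runs in expected time $m^{\kappa\sqrt c/\log c}\,\mathrm{poly}(n)$.*

*Proof.* Let the items be the $3t$ literal occurrences of a formula. Join two of them if they share a clause or contradict each other. The independence number of this graph is the largest number of clauses that can be satisfied together.

Put $\delta=9/\sqrt{\varepsilon c}$, which is at most $\varepsilon$ for large $c$. Let $r=\lceil\delta t\rceil$ and $\beta=t/(t-r)$. The records are the complements of the independent $r$-sets; if there are fewer than two, the formula is unsatisfiable. Every item has weight $\beta^c$.

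Let $X(S)$ count the independent $r$-subsets of $S$. Then $f(E\setminus S)$ is proportional to $(\beta^{-|S|}X(S))^c$. Define $\phi(x)=\beta^{-x}\binom xr$. For $x>r$,

$$\phi(x-1)/\phi(x)=(1-r/x)/(1-r/t),$$

so $\phi$ is largest at $x=t$.

Call $S$ *bad* if $|S|\le(1-\varepsilon/2)t$ or if $S$ contains at least $\varepsilon t/4$ disjoint edges. We claim that every bad set satisfies

$$\beta^{-|S|}X(S)\le\phi(t)\,(3t+1)\,e^{-\varepsilon\delta^2t/36}.\tag{12}$$

We may assume $|S|\ge r$. In the first case, the ratio above is at most $1-\delta\varepsilon/4$ for $r<x\le(1-\varepsilon/4)t$. At least $\varepsilon t/4-1$ such $x$ exceed $|S|$. So $\phi(|S|)\le\phi(t)e^{1-\delta\varepsilon^2t/16}$, which implies (12) because $\delta\le\varepsilon$.

In the second case, select each element of $S$ independently with probability $r/|S|\ge\delta/3$. The result is an independent set with probability at most $(1-\delta^2/9)^{\varepsilon t/4}$. Its most likely size is $r$, which has probability at least $1/(3t+1)$. Conditioning on this size gives $X(S)\le\binom{|S|}r(3t+1)e^{-\varepsilon\delta^2t/36}$, and (12) follows.

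If the formula is satisfiable, an independent $t$-set attains the value $\phi(t)$. The complement of a pattern drawn from $\mathcal F$ is then bad with probability at most $8^t(3t+1)^ce^{-9t/4}=o(1)$. From a set that is not bad, delete the endpoints of a maximal matching. This leaves an independent set of size greater than $(1-\varepsilon)t$, which rules out the second kind of formula.

The dataset has $m\le\binom{3t}r=2^{O(t\log c/\sqrt c)}$ records and can be built within that time bound, up to polynomial factors. For small enough $\kappa$, truncating and repeating the sampler decides the gap problem in time $O(2^{\eta t})$. ∎

## 6. DISCUSSION

Random prefixes reduce the exponent for the $c$-th power of frequency from $c-1$ to at most $(c+3)/4$, and they remove negative factors from the exponent altogether. Exactness and linear space are preserved. By Theorem 7, a further polynomial gain for products of positive factors must use more than the three generic queries.

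The exponent for unrestricted samplers on itemsets remains open when $h<p/2$. For powers of frequency with multiplicative priors and under Gap-ETH, it lies between $\Omega(\sqrt c/\log c)$ and $(c+3)/4$.

Our results are worst-case bounds, and we report no experiments. The logarithmic factors are substantial, so CFTP may well be faster on benign data. The bounds also apply to each pattern separately. How much work can be shared among many independent patterns in linear space is a natural next question.
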